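# On Eliciting Read-Once Preferences with Minterms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A value query asks a bidder what a bundle of items is worth to her. Zinkevich, Blum, and Sandholm showed that $O(n^2)$ such queries suffice to elicit any preference on $n$ items given by a read-once formula over SUM, MAX, and ALL gates. Their proof calls a learning algorithm for Boolean formulas, refines the tree it returns, and then adjusts the leaf weights recursively. We give a shorter proof that assumes no result from learning theory. For each item we find one minimal bundle of positive value that contains it. Four queries, formed from the bundles of two items, then identify the gate where those items meet. This determines the tree, and one linear system gives the weights. The algorithm is deterministic, runs in polynomial time, and asks fewer than $4n^2$ queries.

**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General; I.2.6 [Artificial Intelligence]: Learning

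**General Terms:** Algorithms, Economics, Theory

**Keywords:** preference elicitation, value queries, read-once formulas

## 1. INTRODUCTION

An auctioneer selling $n$ items cannot ask a bidder to price all $2^n$ bundles. Pricing the items one at a time is not enough either, since some items are useless without others and some make others redundant. One therefore looks for classes of preferences that allow both effects and can still be recovered from a few *value queries*, each of which asks for the value $f(X)$ of one bundle $X\subseteq S=\{1,\dots,n\}$.

Zinkevich, Blum, and Sandholm [7] proposed *read-once formulas* as such a class. A formula is a rooted tree whose leaves are distinct items, possibly not all of $S$. Leaf $a$ has a real weight $w_a>0$, which it outputs if $a\in X$; otherwise it outputs 0. Each internal node is a gate with any number of inputs. SUM and MAX gates have their usual meanings. An ALL gate outputs the sum of its inputs if they are all positive, and 0 otherwise. The output of the root is $f(X)$. For example,

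$$\mathrm{ALL}\bigl(\mathrm{MAX}(2x_1,3x_2),\ \mathrm{SUM}(4x_3,5x_4)\bigr),$$

where $x_a$ indicates whether $a\in X$, describes a buyer who needs one of two cameras and at least one of two lenses.

The main elicitation theorem of [7], Theorem 1 there, says that $O(n^2)$ value queries suffice to find a formula equivalent to $f$. Its proof, the only one we know of, has three layers. The first invokes the algorithm of Angluin, Hellerstein, and Karpinski [1] to learn the AND/OR formula for the predicate $f(X)>0$. The second expands each OR gate into a tree of SUM and MAX gates by simulating queries to internal nodes. The third classifies subformulas as "shiftable" or not, and learns and corrects their weights accordingly.

Our proof recovers all three kinds of gate at once. The main observation is that two minimal bundles of positive value already supply the context needed to observe an internal SUM or MAX gate, even though the tree is still unknown. So we need no intermediate Boolean formula and no refinement stage. For the weights, we show that *every* positive solution of a small linear system is correct, so nothing has to be classified or corrected.

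Several ingredients come from earlier work. Finding minterms greedily, collecting them until all relevant variables are covered, and then testing pairs of variables is the strategy of [1], which uses maxterms as well. The zero/nonzero part of our Lemma 4 is essentially the Boolean dual of the pair test in the account of that algorithm by Golumbic and Gurvich [4]. Reading a gate from a two-variable restriction also underlies Voronenko's checking tests [6]; see [3]. That the pairwise labels determine the tree is well known [2], and the case of two labels appears in [7]. Equation (1), and the idea of comparing subformulas up to an additive constant, are adapted from [7].

We prove everything we use from these sources. Our only outside tool is that rational linear programs can be solved in time polynomial in their bit length [5]. It plays no part in the query bound, and Gaussian elimination can replace it if the output may have weights of either sign, as it may in [7].

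## 2. ELICITING {SUM, MAX, ALL} FORMULAS FROM MINTERMS

Write $u(X)$ for the output of node $u$ on bundle $X$, and write $X+a$ and $X-a$ for adding and removing an item. A node counts as both above and below itself. A bundle *meets* $u$ if it contains a leaf below $u$. Each node is monotone in $X$, is zero on bundles that do not meet it, and is positive on bundles that contain all its leaves.

All three gates are associative, and a gate with one input does nothing. We may therefore assume that every gate has at least two children, none of which carries the same label as the gate. As a warmup, we check that it is enough to learn the labels of least common ancestors (LCAs).

**LEMMA 1.** *Given the set of leaves and the label of the LCA of every two leaves, one can construct the tree in polynomial time.*

PROOF. Consider a gate with label $g$. For each of the three labels $h$, form a graph $G_h$ on the leaves below the gate, joining two leaves when their LCA is *not* labelled $h$. If $h\ne g$, then $G_h$ joins all pairs from different children, so it is connected. The graph $G_g$ joins no such pair. It is connected within each child, since the child is either a leaf or a gate with a label other than $g$, to which the preceding argument applies.

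So exactly one of the three graphs is disconnected. It names the gate, and its components are the leaf sets of the children. Start at the root and recurse. □

**THEOREM 1.** *A deterministic polynomial-time algorithm, given value queries to a read-once formula $f$ over* {SUM, MAX, ALL} *on $n$ items, finds an equivalent formula of the same kind with fewer than $4n^2$ queries.*

The query bound holds for arbitrary positive real weights. Time is measured in $n$ and the bit length of rational answers; the remark in Appendix A covers exact real arithmetic.

The proof has three steps. We find a minimal positive bundle through each leaf (Lemma 3), use these bundles to label the LCAs (Lemma 4), and solve for the weights (Lemma 5). The first two steps rest on the same property of minimal bundles (Lemma 2).

**DEFINITION 1.** *A **minterm** is a bundle of positive value whose proper subsets all have value zero.*

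Any bundle of positive value can be shrunk to a minterm with at most $n$ queries. Go through its items once, dropping each one whose removal leaves the value positive. By monotonicity, an item that was kept cannot become removable later. Minterms are nonempty and contain only leaves.

**DEFINITION 2.** *A **side input** of a node $u$ is a node that is off the path from $u$ to the root and whose parent is a proper ancestor of $u$. A bundle $X$ **exposes** $u$ if every side input with an* ALL *parent is positive on $X$, and $X$ meets no other side input.*

Suppose $X$ exposes $u$, and let $c\ge0$ be the sum of the side inputs on $X$. Following the path from $u$ to the root gives

$$f(X)=\begin{cases}u(X)+c&\text{if }u(X)>0,\\[2pt] 0&\text{if }u(X)=0.\end{cases}\tag{1}$$

Adding or removing items below $u$ affects neither exposure nor $c$. Also, if two bundles expose $u$, then so does their union.

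**LEMMA 2.**

*(a) If $f(X)=0<f(X+a)$, then $u(X)=0<u(X+a)$ for every node $u$ above $a$.*

*(b) A minterm exposes every node that it meets.*

PROOF. (a) Whether a gate is positive depends only on which of its inputs are positive, and adding $a$ affects only the nodes above $a$. So if one of these nodes failed to switch from zero to positive, all its ancestors would fail too, including the root.

(b) Let $M$ be a minterm. By (a), for each $a\in M$, every node above $a$ is positive on $M$ and zero on $M-a$. In particular, every node that $M$ meets is positive on $M$.

Now let $a\in M$ lie below $u$, and let $t$ be a side input of $u$ with parent $p$. If $p$ is an ALL gate, then $p(M)>0$ gives $t(M)>0$. Otherwise $p(M-a)=0$ gives $t(M)=t(M-a)=0$, so $M$ does not meet $t$. □

**LEMMA 3.** *With at most $2n^2$ queries, one can find the set of leaves and, for each leaf $a$, a minterm $M_a$ containing $a$.*

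PROOF. Start with $K=\emptyset$ and $Y=S$, and repeat the following round.

1. Shrink $Y$ to a minterm $M$. Set $M_a=M$ for each $a\in M\setminus K$, and add these items to $K$.
2. For each $a\in K$, query $(M_a-a)\cup(S\setminus K)$. If one of these bundles has positive value, make it the next $Y$. Otherwise stop.

Since $f(M_a-a)=0$, each new minterm contains an item outside $K$. So there are at most $n$ rounds, each with at most $2n$ queries.

It remains to show that step 2 cannot stop while some leaf is outside $K$. In that situation $K$ meets the root but not every node, so it meets some gate $p$ without meeting one of its children $t$. Choose $a\in K$ below $p$. We have $p(M_a)>0$ by Lemma 2(a), and $t(M_a)=0$ because $M_a\subseteq K$. Hence $p$ is a SUM or MAX gate.

By Lemma 2(b), $M_a$ exposes $p$. Remove $a$ from $M_a$ and add all the leaves of $t$. The resulting bundle still exposes $p$ and makes $p$ positive, so it has positive value by (1). It is contained in $(M_a-a)\cup(S\setminus K)$, so step 2 does not stop. □

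**LEMMA 4.** *Let $a$ and $b$ be distinct leaves with LCA $u$, and let $X=(M_a\cup M_b)\setminus\{a,b\}$. Then $u$ is a* SUM *or* MAX *gate if and only if*

$$f(X)=0,\qquad f(X+a)>0,\qquad f(X+b)>0.\tag{2}$$

*In that case, $u$ is a* MAX *gate if and only if $f(X+a+b)=\max\{f(X+a),f(X+b)\}$.*

PROOF. Let $s$ and $t$ be the children of $u$ above $a$ and $b$, respectively.

Suppose (2) holds. Lemma 2(a) applied to $a$ gives $u(X+a)>0$. Applied to $b$, it gives $t(X)=0$, and hence $t(X+a)=0$. So $u$ is positive while one of its inputs is zero, and it is not an ALL gate.

Conversely, suppose $u$ is a SUM or MAX gate. Since $M_a$ exposes $a$, it meets no child of $u$ other than $s$. Likewise $M_b$ meets no child other than $t$. Thus $X$ agrees with $M_a-a$ below $s$, agrees with $M_b-b$ below $t$, and meets no other child. By Lemma 2(a), $s(X)=t(X)=0$, while $\alpha=s(X+a)$ and $\beta=t(X+b)$ are positive.

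Both minterms expose $u$, so their union does. The four bundles in the lemma differ from this union only below $u$, so (1) applies to all of them with the same $c$:

$$f(X)=0,\qquad f(X+a)=c+\alpha,\qquad f(X+b)=c+\beta,$$

$$f(X+a+b)=\begin{cases}c+\max\{\alpha,\beta\}&\text{if $u$ is MAX},\\[2pt] c+\alpha+\beta&\text{if $u$ is SUM}.\end{cases}$$

This proves (2). The last claim follows because $\alpha+\beta>\max\{\alpha,\beta\}$. □

In the camera example, take $M_1=M_3=\{1,3\}$ and $M_2=M_4=\{2,4\}$. The pair $1,2$ gives the four values $0,11,12,12$, indicating MAX. The pair $3,4$ gives $0,7,8,12$, indicating SUM. The pair $1,4$ gives $f(X)=7$, indicating ALL.

**LEMMA 5.** *Given the tree of $f$, one can find positive weights with which it computes $f$, using at most $2n-1$ queries and polynomial time.*

Appendix A proves this by induction on the tree.

**Proof (of Theorem 1):** Find the leaves and their minterms by Lemma 3. Label the LCA of each pair of leaves with the four queries of Lemma 4, build the tree by Lemma 1, and find weights by Lemma 5. Each step takes polynomial time, and the number of queries is at most

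$$2n^2+4\binom n2+(2n-1)=4n^2-1.\qquad\square$$

## 3. CONCLUSIONS AND FUTURE WORK

One minterm per item is enough to set up a four-query test for every gate of a read-once preference. The minterms may be chosen arbitrarily, because the union of any two that meet a node exposes that node.

The paper [7] also sketches a polynomial-time algorithm for a wider family of threshold-like gates. We have not treated that separate result. Those gates are not associative, so LCA labels no longer determine the tree. It would be interesting to know whether unions of minterms give an equally direct algorithm for them.

## APPENDIX

## A. SOLVING FOR THE WEIGHTS

Using associativity, split the gates so that each has exactly two children. We assign a list $\mathcal B_u$ of nonempty test bundles to each node $u$. A leaf $a$ gets the single bundle $\{a\}$. For a gate $u$ with children $s$ and $t$, fix any $P\in\mathcal B_s$ and $Q\in\mathcal B_t$, and put

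$$\mathcal B_u=\begin{cases}
\mathcal B_s\cup\mathcal B_t&\text{for MAX},\\[2pt]
\mathcal B_s\cup\mathcal B_t\cup\{P\cup Q\}&\text{for SUM},\\[2pt]
\{B\cup Q:B\in\mathcal B_s\}\cup\{P\cup B:B\in\mathcal B_t\}&\text{for ALL}.
\end{cases}$$

By induction, a node with $m$ leaves has at most $2m-1$ test bundles, each made of its own leaves, and for every choice of positive weights

$$u(B)=\sum_{a\in B}w_a\qquad\text{for all }B\in\mathcal B_u.\tag{3}$$

Let $w'$ be a second choice of positive weights, and write $u'$ for the output of $u$ under $w'$. The functions $u$ and $u'$ are positive on the same bundles.

**LEMMA 6.** *If $u'-u$ equals a constant $\delta$ on $\mathcal B_u$, then it equals $\delta$ on every bundle where $u$ is positive.*

PROOF. The claim is immediate for a leaf. Let $u$ have children $s$ and $t$, for which the claim holds.

Suppose $u$ is a MAX or SUM gate. Then $s'-s=\delta$ on $\mathcal B_s$, and hence wherever $s$ is positive. The same holds for $t$. This settles MAX. For SUM, the test bundle $P\cup Q$ gives $\delta=2\delta$, so $\delta=0$ and $u'=u$.

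Suppose $u$ is an ALL gate. Put $\delta_s=s'(P)-s(P)$ and $\delta_t=t'(Q)-t(Q)$. The test bundle $P\cup Q$ gives $\delta_s+\delta_t=\delta$. The bundles $B\cup Q$ then give $s'-s=\delta_s$ on $\mathcal B_s$, and hence wherever $s$ is positive. Likewise $t'-t=\delta_t$ wherever $t$ is positive. Where $u$ is positive, both children are, and $u'-u=\delta_s+\delta_t=\delta$. □

**Proof (of Lemma 5):** Query each test bundle of the root $r$, and take any positive solution $w'$ of

$$\sum_{a\in B}w'_a=f(B)\qquad\text{for all }B\in\mathcal B_r.\tag{4}$$

One exists, since the true weights satisfy (4) by (3). To find one in polynomial time, maximize $\varepsilon$ subject to (4), $\varepsilon\le1$, and $w'_a\ge\varepsilon$ for every leaf $a$.

By (3), the formula with weights $w'$ agrees with $f$ on $\mathcal B_r$. By Lemma 6 with $\delta=0$, it agrees with $f$ wherever $f$ is positive, and both are zero elsewhere. □

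*Remark.* Appendix A of [7] allows output weights of either sign. Each node then also carries a truth value: a leaf is true when its item is present, ALL acts as AND, and SUM and MAX act as OR. False nodes output 0, and MAX ranges over its true children only. Under that convention, (3) and Lemma 6 hold for all real weights, by the same proofs with "true" in place of "positive". Any solution of (4) is then correct, and Gaussian elimination finds one in $O(n^3)$ arithmetic operations.
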